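\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\mb}{\bar{\bm{\mu}}}

\title{Stability of $\mu$-MaxWeight Network Control: A Counterexample and a Short Proof Under an Additional Gradient Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the main theorem of Kasparick and Wunder (arXiv:1701.04201), which asserts that a $\mu$-MaxWeight policy is throughput optimal if, at large backlogs, its normalized weights vary slowly and vanish on bounded queues. We show that this is false, so that the theorem has no proof at full strength. The counterexample has three queues, deterministic service, and Poisson or bounded arrivals at a strictly feasible rate. We then add one condition on the weights: asymptotically, they point along a gradient whose size varies slowly and stays away from zero. Under this condition we give a short proof of stability at every strictly feasible rate, assuming i.i.d.\ inputs with an exponential moment and an empty state that is reachable from everywhere. With the same assumptions, the proof also yields the criterion of Kasparick and Wunder for gradient fields, provided that the gradient stays away from zero at infinity.
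\end{abstract}

\section{Introduction}

The MaxWeight policy of Tassiulas and Ephremides \cite{TE} weights each queue by its length. Other weights are attractive because they can express the needs of an application, and one would like to know which of them preserve throughput optimality. Kasparick and Wunder \cite[Theorem~1]{KW} state a very general answer. It imposes two conditions on the normalized weight vector at large backlogs: bounded changes of the state hardly change it (A1), and bounded queues receive vanishing weight (A2). The statement also appears in \cite{KW12} and \cite[Theorem~4.1]{WZK}, and the argument for it is given in \cite[Appendix~A]{WZK}.

Our aim was a simpler proof of this theorem. That aim cannot be met at full strength, because the theorem is false. Conditions (A1) and (A2) allow the weights to rotate slowly as the total backlog grows. The policy can then cycle forever through schedules, each optimal for the current weights, whose average service is below the arrival rate.

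\subsection{Contributions}

Theorem~\ref{thm:counter} gives an explicit network and a field satisfying (A1) and (A2) for which the backlog tends to infinity almost surely, although a constant control stabilizes the network.

Theorem~\ref{thm:repair} restores the conclusion under an additional condition (A3), which asks for an approximate potential whose gradient has slowly varying size bounded away from zero. The proof consists of the mean value theorem, dominated convergence, and Foster's criterion.

Theorem~\ref{thm:gradient} recovers the criterion for gradient fields $\nabla h$ in \cite[Theorem~2]{KW}, whose proof there rests on the false theorem. We need one hypothesis on $h$ that is absent from that statement, namely that $\|\nabla h\|$ stays away from zero at infinity. It holds automatically for convex $h$.

Both positive results concern strictly feasible rates. They assume i.i.d.\ inputs with an exponential moment, and an empty state that is reachable from every state. Under the nondegeneracy assumptions of Lemma~\ref{lem:slack}, every stabilizable rate is strictly feasible.

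\subsection{Related Work}

Using a potential of the weights as a Lyapunov function is an established method. It goes back to \cite{TE}, and it was extended to slowly varying per-queue weights by Eryilmaz, Srikant and Perkins \cite{ESP} and to perturbed cost functions by Meyn \cite{Meyn}. Leonardi \cite[Theorem~5]{Leo} treats superlinear potentials, not necessarily monotone, under bounded arrivals and ratio conditions on the potential, its gradient and its Hessian.

The closest predecessor of Theorem~\ref{thm:repair} is \cite[Lemma~A.1]{WZK}, which covers bounded inputs and normalized fields that are exact gradients. Our splitting of the drift follows that lemma. We replace its separate error estimates by one passage to the limit, which also admits approximate potentials and unbounded inputs.

An integrability condition plays a similar role in Hart and Mas-Colell's extension of Blackwell approachability \cite{HM}. Loss of throughput through time sharing among inefficient schedules is known for longest-queue-first scheduling \cite{DW}. We know of no earlier counterexample to \cite[Theorem~1]{KW}.

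\subsection{Organization}

Section~\ref{sec:model} fixes the model, and Section~\ref{sec:prelim} recalls $h$-MaxWeight and two standard facts. Section~\ref{sec:mu} states the results, and Section~\ref{sec:concl} concludes. All proofs are in the appendices. None of them uses a result of \cite{KW,KW12,WZK}.

\subsection{Notation}

Vectors and matrices are bold, $\bm e_i$ is the $i$-th unit vector, and $\bm 1=\sum_i\bm e_i$. The norm $\|\cdot\|$ is always the $l_1$ norm. Inequalities and the positive part $[\cdot]^+$ are taken componentwise. A subscript on $\E$ or $\Pr$ gives the initial state. Limits in $\x$ are taken as $\|\x\|\to\infty$ in $\mathbb R_+^m$, and shifts $\x+\bm\Delta$ are restricted to $\mathbb R_+^m$.

\section{System Model}\label{sec:model}

We work with the controlled random walk of \cite{KW}, with $m$ queues and $l$ links:
\begin{equation}\label{eq:crw}
\Q(t+1)=[\Q(t)+\bm B(t+1)\bm U(t)]^+ +\bm A(t+1).
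\end{equation}
The inputs $(\bm A(t),\bm B(t))\in\mathbb N_0^m\times\mathbb Z^{m\times l}$ are i.i.d.\ with finite means $(\bm\alpha,\bm B)$. The control $\bm U(t)$ is chosen without knowledge of future inputs from
\[
\mathcal U=\{\bm u\in\{0,1\}^l:\bm C\bm u\le\bm 1\},
\]
where $\bm C$ is a binary matrix. We measure the size of one input by
\[
Z=\|\bm A(1)\|+\sum_{i,j}|B_{ij}(1)|.
\]
A Markov chain on $\mathbb N_0^m$ is \emph{$\delta_{\bm 0}$-irreducible} if it can reach $\bm 0$ from every state. This is a standing assumption of \cite{KW}. We assume it in the positive results and verify it in the counterexample.

\subsection{Stability}

We use the stability notions of \cite{KW}.

\begin{definition}
The backlog process is \emph{f-stable} if some $f:\mathbb R_+^m\to\mathbb R_+$ with compact sublevel sets satisfies $\limsup_{t\to\infty}\E_{\x}\{f(\Q(t))\}<\infty$ for every initial state $\x$.
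\end{definition}

\begin{definition}
A rate vector $\bm\alpha$ is \emph{stabilizable} if some policy makes the process f-stable. A policy is \emph{throughput optimal} if it does so for every stabilizable $\bm\alpha$.
\end{definition}

By Markov's inequality, f-stability implies that the laws of $\Q(t)$ are tight. We call $\bm\alpha$ \emph{strictly feasible} if
\begin{equation}\label{eq:slack}
\bm B\bar{\bm u}+\bm\alpha\le-\delta\bm 1\quad\text{for some }\bar{\bm u}\in\operatorname{conv}\mathcal U\text{ and some }\delta>0.
\end{equation}

\section{Preliminaries}\label{sec:prelim}

Meyn's version of the model \cite{Meyn} has no truncation:
\begin{equation}\label{eq:meyn}
\Q(t+1)=\Q(t)+\bm B(t+1)\bm U(t)+\bm A(t+1).
\end{equation}
It is part of this model that the process stays in $\mathbb N_0^m$. In state $\x$, the \emph{$h$-MaxWeight} policy minimizes $\langle\nabla h(\x),\bm B\bm u+\bm\alpha\rangle$ over
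\[
\mathcal U^*(\x)=\{\bm u\in\mathcal U:(\bm B\bm u+\bm\alpha)_i\ge0\text{ whenever }x_i=0\}.
\]
The accompanying topology condition is that each link $j$ drains a single queue $i_j$:
\begin{equation}\label{eq:top}
B_{i_jj}(t)\ge-1,\qquad B_{ij}(t)\ge0\ \text{ for }i\ne i_j.
\end{equation}

The following two facts are of a standard kind and do not involve scheduling fields. The first is Foster's criterion, phrased for f-stability. The second relates stabilizability to \eqref{eq:slack}; in \cite{WZK} a slack of this kind is taken as known. For completeness, both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}\label{lem:foster}
Let $\Q$ be a $\delta_{\bm 0}$-irreducible chain on $\mathbb N_0^m$, and let $V\ge0$. Suppose that the drift $\E_{\x}\{V(\Q(1))\}-V(\x)$ is finite for all $\x$ and is at most a negative constant outside a finite set. Then the chain reaches $\bm 0$ in finite mean time from every state, and it is f-stable.
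\end{lemma}

\begin{lemma}\label{lem:slack}
In \eqref{eq:crw} or \eqref{eq:meyn}, suppose that $\bm A(1)$ and $\bm B(1)$ are independent, that $\Pr\{\bm A(1)=\bm 0\}>0$, and that all components of $\bm B\bm u_0$ are negative for some $\bm u_0\in\operatorname{conv}\mathcal U$. If $\bm\alpha$ is stabilizable, then it is strictly feasible.
\end{lemma}

\section{$\mu$-MaxWeight}\label{sec:mu}

A \emph{scheduling field} is a map $\bm\mu:\mathbb R_+^m\to\mathbb R_+^m$ that vanishes exactly at $\bm 0$. Its normalization is $\mb=\bm\mu/\|\bm\mu\|$. The $\mu$-MaxWeight policy selects
\begin{equation}\label{eq:policy}
\bm u^*(\x)\in\underset{\bm u\in\mathcal U}{\arg\min}\ \langle\bm\mu(\x),\bm B\bm u+\bm\alpha\rangle,
\end{equation}
with ties broken by any fixed rule depending on $\x$.\footnote{In \cite{KW} the controls are binary, but the minimum is written over $\{\bm u\ge\bm 0:\bm C\bm u\le\bm 1\}$. In our counterexample this polytope has vertex set $\mathcal U$, so the distinction does not affect it.} In our notation, the conditions of \cite[Theorem~1]{KW} read as follows.
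\begin{enumerate}
\item[(A1)] For every $c>0$, $\mb(\x+\bm\Delta)-\mb(\x)\to\bm 0$ uniformly in $\|\bm\Delta\|\le c$.
\item[(A2)] For every $c>0$ and every $i$, $\bar\mu_i(\x)\to0$ as $\|\x\|\to\infty$ subject to $x_i\le c$.
\end{enumerate}
The claim of \cite{KW} is that they make \eqref{eq:policy} throughput optimal for \eqref{eq:crw}.

\subsection{Example: Three Queues Under a Rotating Field}

In each slot, a server may either remove five packets from one queue or two packets from each of three queues:
\begin{equation}\label{eq:net}
\bm B(t)\equiv\bm B=-\begin{bmatrix}5&0&0&2\\0&5&0&2\\0&0&5&2\end{bmatrix},\qquad
\bm C=\begin{bmatrix}1&1&1&1\end{bmatrix}.
\end{equation}
The arrivals $A_i(t)$ are independent with mean $9/5$. They may be taken all Poisson, or all binomial with parameters $6$ and $3/10$. The field is
\begin{equation}\label{eq:field}
\mu_i(\x)=\min\Big\{x_i,\frac{\|\x\|}{4}\Big\}\,\gamma_i(\|\x\|),\qquad
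\gamma_i(s)=2+\cos\Big(s^{1/3}-\frac{2\pi i}{3}\Big),\qquad i=1,2,3.
\end{equation}

\begin{theorem}\label{thm:counter}
The map \eqref{eq:field} is a scheduling field satisfying (A1) and (A2). For the system \eqref{eq:crw}, \eqref{eq:net} with the arrivals above, $\bm\alpha$ is strictly feasible and stabilizable. Under the policy \eqref{eq:policy}, however, the chain is irreducible and $\|\Q(t)\|\to\infty$ almost surely from every initial state. Hence \cite[Theorem~1]{KW} is false.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:counter}.
\end{proof}

The reason is that, while the queues are roughly balanced, some single queue always has enough weight to beat the fourth link. Five packets then leave per slot, against $27/5$ arrivals on average. The resulting growth turns the field, so the queues are served in rotation and remain balanced.

\subsection{Sufficient Stability Conditions}

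We add the following condition.
\begin{enumerate}
\item[(A3)] There are a continuously differentiable $V\ge0$ and a continuous $w\ge1$ on $\mathbb R_+^m$ such that, for every $c>0$,
\[
\frac{\nabla V(\x)}{w(\x)}-\mb(\x)\to\bm 0
\qquad\text{and}\qquad
\frac{w(\x+\bm\Delta)}{w(\x)}\to1\ \text{ uniformly in }\|\bm\Delta\|\le c.
\]
\end{enumerate}
The field itself need not be a gradient, or even continuous.

\begin{theorem}\label{thm:repair}
Let $\bm\mu$ satisfy (A1)--(A3), and let the chain \eqref{eq:crw} under \eqref{eq:policy} be $\delta_{\bm 0}$-irreducible. Assume that $\E\{e^{\eta Z}\}<\infty$ for some $\eta>0$. If $\bm\alpha$ is strictly feasible, then the chain reaches $\bm 0$ in finite mean time from every state, and it is f-stable. Under the assumptions of Lemma~\ref{lem:slack}, this covers every stabilizable $\bm\alpha$.

The exponential moment may be replaced by $\E\{Z^2\}<\infty$ if $w$ is Lipschitz, and by $\E\{Z\}<\infty$ if $w$ is bounded.
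\end{theorem}

\begin{proof}
See Appendix~\ref{app:repair}.
\end{proof}

\begin{theorem}\label{thm:gradient}
Let $\bm\mu=\nabla h$ be a continuously differentiable scheduling field such that
\begin{enumerate}
\item[(C1)] $\|\nabla\mu_i(\x)\|/\|\bm\mu(\x)\|\to0$ for every $i$,
\item[(C2)] $\mu_i(\x)=0$ whenever $x_i=0$,
\item[(C3)] $\liminf_{\|\x\|\to\infty}\|\bm\mu(\x)\|>0$.
\end{enumerate}
Then (A1)--(A3) hold. Moreover, consider \eqref{eq:meyn} with \eqref{eq:top} under $h$-MaxWeight. If this chain is $\delta_{\bm 0}$-irreducible, $Z$ has an exponential moment, and $\bm\alpha$ is strictly feasible, then the chain reaches $\bm 0$ in finite mean time from every state, and it is f-stable.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:gradient}.
\end{proof}

\begin{remark}
(On condition (C3)) Conditions (C1) and (C2) are those of \cite[Theorem~2]{KW}, with (C1) in the weaker of its two forms. Condition (C3) is additional, and we do not claim the result without it. It is automatic for convex $h$. Indeed, if $x_i\ge1$ is the largest coordinate of $\x$, convexity and monotonicity give
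\[
x_i\|\bm\mu(\x)\|\ge\langle\nabla h(\x),\x\rangle\ge h(\x)-h(\bm 0)\ge h(x_i\bm e_i)-h(\bm 0)\ge x_i\big(h(\bm e_i)-h(\bm 0)\big).
\]
Here $h(\bm e_i)>h(\bm 0)$, since $\mu_i(s\bm e_i)=\|\bm\mu(s\bm e_i)\|>0$ for $s>0$ by (C2).
\end{remark}

\begin{remark}
(On the earlier argument) The argument in \cite[Appendix~A]{WZK} has two steps. The first treats the case in which $\mb$ is a gradient, where (A3) holds with $w\equiv1$. The second, starting with Lemma~A.2 there, is meant to reach all other fields by approximating them with integrable ones. Theorem~\ref{thm:counter} shows that this second step cannot be carried out, even for bounded inputs. The fields designed in \cite[Section~V-A]{KW} are in general not gradients, and we neither prove nor disprove their throughput optimality.
\end{remark}

\section{Conclusions}\label{sec:concl}

Conditions (A1) and (A2) do not imply throughput optimality, already for three parallel queues. With (A3) added, and under the stated irreducibility and moment assumptions, stability at strictly feasible rates follows from a one-step drift computation. We do not claim that (A3) is necessary.

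\appendices

\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

\emph{The hypotheses hold.} Since $1\le\gamma_i\le3$, we have $\mu_i(\x)>0$ exactly when $x_i>0$. For $s=\|\x\|>0$, put $p_i=\min\{x_i/s,1/4\}$, so that
\[
\bar\mu_i(\x)=\frac{p_i\gamma_i(s)}{\sum_jp_j\gamma_j(s)}.
\]
The longest queue has $p_j=1/4$, so the denominator is at least $1/4$. A bounded shift of $\x$ changes each $p_i$ by $O(s^{-1})$ and each $\gamma_i$ by $O(s^{-2/3})$, which gives (A1). The bound $\bar\mu_i(\x)\le12x_i/s$ gives (A2).

The fourth link satisfies $\bm B\bm e_4+\bm\alpha=-\frac15\bm 1$, so $\bm\alpha$ is strictly feasible. If this link is always used, then slots without arrivals lead to $\bm 0$, and $\sum_ix_i^2$ has drift at most $-\frac25\|\x\|+O(1)$. By Lemma~\ref{lem:foster}, $\bm\alpha$ is stabilizable.

At any $\x\ne\bm 0$, the policy \eqref{eq:policy} serves a queue of positive weight, hence a nonempty queue. A slot without arrivals therefore lowers $\|\x\|$, and $\bm 0$ is reachable from every state. No queue loses more than five packets in a slot, and $\bm A(t)$ takes every value in $\{0,\dots,6\}^3$ with positive probability. So every transition $\x\to\x+\bm e_i$ is possible, and the chain is irreducible.

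\emph{The policy on balanced states.} Let
\[
\mathcal K=\big\{\x\in\mathbb N_0^3:\ x_i\ge5\text{ and }x_i\ge\|\x\|/4\text{ for }i=1,2,3\big\}.
\]
On $\mathcal K$, the weights are proportional to $(\gamma_1(s),\gamma_2(s),\gamma_3(s))$ with $s=\|\x\|$. The three angles in \eqref{eq:field} are equally spaced. Their cosines thus sum to zero, and one of the angles is within $\pi/3$ of $0$ modulo $2\pi$. Consequently,
\[
5\max_i\gamma_i(s)\ge\frac{25}{2}>12=2\sum_i\gamma_i(s).
\]
On $\mathcal K$ the policy therefore uses link $I(s)=\arg\max_i\gamma_i(s)$, and no truncation occurs in \eqref{eq:crw}. Using real cube roots, we define $I(s)$ for all $s\in\mathbb Z$. The maximizer is unique, because a tie would make the algebraic number $s^{1/3}$ an odd multiple of $\pi/3$.

\emph{The same rule on all of $\mathbb Z^3$.} Define a Markov chain by $\bm Y(0)=\bm 0$ and
\begin{equation}\label{eq:free}
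\bm Y(t+1)=\bm Y(t)-5\bm e_{I(S(t))}+\bm A(t+1),\qquad S(t)=Y_1(t)+Y_2(t)+Y_3(t).
\end{equation}
Then $S$ is a random walk with i.i.d.\ steps of mean $2/5$ and finite variance. By the law of the iterated logarithm, $S(t)=2t/5+o(t^{2/3})$ almost surely, and hence
\[
S(t)^{1/3}=(2t/5)^{1/3}+o(1).
\]
For $c>0$, the sequence $ct^{1/3}$, $t\in\mathbb N$, is equidistributed modulo $2\pi$ (Fej\'er's theorem), and adding a null sequence preserves equidistribution \cite[Ch.~1, \S\S1--2]{KN}. Now $I(s)=i$ exactly when $s^{1/3}$ lies, modulo $2\pi$, in the arc of length $2\pi/3$ centered at $2\pi i/3$. So each queue is served in a limiting fraction $1/3$ of the slots. By the strong law for the arrivals,
\begin{equation}\label{eq:growth}
\frac{Y_i(t)}{t}\to\frac95-\frac53=\frac{2}{15}\qquad\text{almost surely, for }i=1,2,3.
\end{equation}

\emph{Transience.} By \eqref{eq:growth}, $Y_i(t)\to\infty$ and $Y_i(t)/S(t)\to1/3>1/4$. Thus, almost surely, $\bm Y(t)\in\mathcal K$ for all large $t$. By countable additivity, there are a fixed time $T$ and a state $\y\in\mathcal K$ such that, with positive probability, $\bm Y(T)=\y$ and $\bm Y(t)\in\mathcal K$ for all $t\ge T$. By the Markov property, the recursion \eqref{eq:free} started at $\y$ stays in $\mathcal K$ and tends to infinity with positive probability. On that event it coincides with $\Q$, started at $\y$ and driven by the same arrivals.

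Hence the irreducible chain $\Q$ is transient. From any initial state, it almost surely visits each finite set only finitely often. So $\|\Q(t)\|\to\infty$, which excludes tightness and f-stability. \hfill$\square$

\section{Proof of Theorem~\ref{thm:repair}}\label{app:repair}

\emph{A growth bound.} There is a nondecreasing function $k$ such that
\begin{equation}\label{eq:dom}
\|\nabla V(\y)\|\le k(\|\y-\x\|)\,w(\x)\quad\text{for all }\x,\y\in\mathbb R_+^m,\qquad \E\{Zk(Z)\}<\infty.
\end{equation}
Indeed, $\|\nabla V\|/w$ is bounded, by (A3) and continuity, so it suffices to bound $w(\y)/w(\x)$. Choose $r_0$ such that $\log w$ changes by at most $\eta/2$ over steps of length at most one in $\{\|\cdot\|\ge r_0\}$. The norm is affine on the orthant, so the segment from $\x$ to $\y$ splits into at most two pieces, one in that region and one in $\{\|\cdot\|\le r_0\}$. On the first piece, $\log w$ changes by at most $\frac\eta2(\|\y-\x\|+1)$. On the second it is bounded. Thus $k(r)=Ke^{\eta r/2}$ works for some constant $K$. Since $w\ge1$, we may instead take $k(r)=K(1+r)$ if $w$ is Lipschitz, and $k=K$ if $w$ is bounded.

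\emph{The drift.} Start at $\x\ne\bm 0$, and write the increment as
\[
\bm D=\Q(1)-\x=\bm B(1)\bm u^*(\x)+\bm A(1)+\bm R,
\]
where $\bm R$ is the effect of the truncation. Then $\|\bm D\|\le Z$ and $0\le R_i\le Z$, and $R_i=0$ unless $x_i\le Z$. By the mean value theorem, there is a point $\y$ between $\x$ and $\x+\bm D$ with
\begin{equation}\label{eq:drift}
\frac{V(\x+\bm D)-V(\x)}{w(\x)}
=\big\langle\mb(\x),\bm B(1)\bm u^*(\x)+\bm A(1)\big\rangle
+\big\langle\mb(\x),\bm R\big\rangle
+\Big\langle\frac{\nabla V(\y)}{w(\x)}-\mb(\x),\bm D\Big\rangle.
\end{equation}
By \eqref{eq:policy} and \eqref{eq:slack}, the first term has mean
\[
\min_{\bm u\in\mathcal U}\langle\mb(\x),\bm B\bm u+\bm\alpha\rangle\le\langle\mb(\x),\bm B\bar{\bm u}+\bm\alpha\rangle\le-\delta.
\]
Now fix the value of $(\bm A(1),\bm B(1))$, and let $\|\x\|\to\infty$. The second term tends to zero by (A2). So does the third, because $\|\y-\x\|\le Z$ and, by (A3) and (A1),
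\[
\frac{\nabla V(\y)}{w(\x)}=\frac{w(\y)}{w(\x)}\big(\mb(\y)+o(1)\big)=\mb(\x)+o(1).
\]
By \eqref{eq:dom}, the sum of these two terms is bounded in absolute value by the integrable variable $Z(k(Z)+2)$. Its mean tends to zero by dominated convergence. Hence, outside a finite set,
\[
\E_{\x}\{V(\Q(1))\}-V(\x)\le-\frac\delta2\,w(\x)\le-\frac\delta2.
\]
The drift is finite at every state by \eqref{eq:dom}, and Lemma~\ref{lem:foster} applies. \hfill$\square$

\section{Proof of Theorem~\ref{thm:gradient}}\label{app:gradient}

Fix $c>0$, let $\|\bm\Delta\|\le c$, and let $M$ be the maximum of $\|\bm\mu\|$ on the segment from $\x$ to $\x+\bm\Delta$. Integrating (C1) gives $\|\bm\mu(\y)-\bm\mu(\x)\|\le o(1)M$ for all $\y$ on this segment. In particular $M\le\|\bm\mu(\x)\|+o(1)M$, and therefore
\begin{equation}\label{eq:slow}
\|\bm\mu(\x+\bm\Delta)-\bm\mu(\x)\|=o(\|\bm\mu(\x)\|)\qquad\text{uniformly in }\|\bm\Delta\|\le c.
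\end{equation}
Normalizing gives (A1). For $x_i\le c$, the choice $\bm\Delta=-x_i\bm e_i$ together with (C2) gives (A2). By (C3), we may multiply $h$ by a positive constant, which leaves the policy unchanged, so that $\|\bm\mu\|\ge1$ outside a bounded set. Then \eqref{eq:slow} gives (A3) with $V=h-h(\bm 0)$ and $w=\max\{1,\|\bm\mu\|\}$. Here $V\ge0$ because $\nabla h\ge\bm 0$.

For the system \eqref{eq:meyn}, identity \eqref{eq:drift} holds with $\bm R=\bm 0$. So Appendix~\ref{app:repair} applies once we know that the minima of $\langle\bm\mu(\x),\bm B\bm u\rangle$ over $\mathcal U^*(\x)$ and over $\mathcal U$ agree. Given $\bm u\in\mathcal U$, switch off every link $j$ with $x_{i_j}=0$. The new control lies in $\mathcal U^*(\x)$, by \eqref{eq:top} and because $\bm C$ is nonnegative. Each link switched off has $\langle\bm\mu(\x),\bm B\bm e_j\rangle\ge0$, by (C2) and \eqref{eq:top}. Thus the objective has not increased. \hfill$\square$

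\section{Proofs of Lemmas~\ref{lem:foster} and~\ref{lem:slack}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:foster}]
Let $\tau=\min\{t\ge1:\Q(t)=\bm 0\}$. By Foster's criterion \cite[Theorem~11.3.4]{MT}, the drift hypothesis implies that the finite exceptional set is reached, and revisited, in finite mean time from every state. From that set, $\bm 0$ is reached within a fixed number of steps with probability bounded below. Hence $\E_{\x}\{\tau\}<\infty$ for all $\x$.

The measures $\nu_{\x}(\cdot)=\sum_{t\ge0}\Pr_{\x}\{\Q(t)\in\cdot\,,\ \tau>t\}$ are therefore finite. Splitting according to the last visit to $\bm 0$ in $\{1,\dots,t\}$, if there is one, gives
\[
\Pr\nolimits_{\x}\{\Q(t)\in\cdot\,\}\le\nu_{\x}+\nu_{\bm 0}\qquad\text{for all }t.
\]
Choose $r_n\uparrow\infty$ such that $\nu_{\x}(\{\y:\|\y\|>r_n\})\le2^{-n}$ for all states $\x$ with $\|\x\|\le n$. The function $f(\y)=\#\{n:r_n<\|\y\|\}$ has compact sublevel sets and is integrable under every $\nu_{\x}$. Thus $\sup_t\E_{\x}\{f(\Q(t))\}<\infty$.
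\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slack}]
Suppose that \eqref{eq:slack} fails. By the minimax theorem, some probability vector $\bm v$ satisfies $\langle\bm v,\bm B\bm u+\bm\alpha\rangle\ge0$ for all $\bm u\in\operatorname{conv}\mathcal U$. Taking $\bm u=\bm u_0$ gives $\langle\bm v,\bm\alpha\rangle>0$. Since $\Pr\{\bm A(1)=\bm 0\}>0$, the variable $\langle\bm v,\bm A(1)\rangle$ is not constant. By independence, each $\xi_{\bm u}=\langle\bm v,\bm B(1)\bm u+\bm A(1)\rangle$ is nonconstant, and it has nonnegative mean.

The function $\phi(s)=\log(1+e^s)$ is increasing, strictly convex and $1$-Lipschitz. So $g(s)=\min_{\bm u\in\mathcal U}\E\{\phi(s+\xi_{\bm u})\}-\phi(s)$ is continuous, and it is positive by Jensen's inequality. Truncation only increases the backlog. Hence, under any policy, $X(t)=\langle\bm v,\Q(t)\rangle\ge0$ satisfies
\[
\E\{\phi(X(t+1))\}\ge\E\{\phi(X(t))\}+\E\{g(X(t))\}.
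\]
If the process were f-stable, $X(t)$ would be tight. Then $\liminf_t\E\{g(X(t))\}>0$, and $\E\{X(t)\}$ would grow at least linearly. But tightness also gives $X(t)/t\to0$ in probability. These ratios are uniformly integrable, because $X(t)-X(0)$ is at most a sum of $t$ independent copies of $Z$. Therefore $\E\{X(t)\}=o(t)$, a contradiction.
\end{proof}

\end{document}
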